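# Lower bounds and optimal acceleration for computing Fitness Centrality with matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far matrix–vector methods can accelerate the computation of regularized Fitness Centrality. Consider weighted graphs with $n$ vertices and degrees at most $d$, regularization parameter $\delta$, and componentwise relative error $\varepsilon$. Put $\kappa=\sqrt d/\delta$ and $L=\log(1/\varepsilon)$. For $\kappa\ge1$, $\varepsilon\le1/5$ and $n\ge(\kappa L)^{21}$, the best deterministic method needs $\Theta(\kappa L)$ products with the adjacency matrix on directed graphs, and
$$\Theta\Big(\min\Big\{\kappa L,\ \sqrt{\kappa L\log(n/\varepsilon)}\Big\}\Big)$$
on undirected graphs. When $n$ is unrestricted, we find the exact minimax error after any number of products. The standard iteration followed by a scalar rescaling attains it, and no method improves on it, even with randomization and on undirected graphs.

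## 1 Introduction

Many centrality measures are solutions of equations involving the adjacency matrix $A$ of a network. For large networks they are usually computed by multiplying $A$ by a sequence of vectors, and the number of products is the natural measure of cost.

*Fitness Centrality* [1] is a nonlinear measure of this kind. It descends from the Economic Fitness Complexity algorithm [2] and its regularization [3], and it is the positive fixed point $y$ of
$$T(x)=\delta\mathbf 1+A\operatorname{inv}(x),\tag{1}$$
where $\delta>0$ and $\operatorname{inv}$ takes componentwise reciprocals. For undirected graphs, $y$ minimizes a potential that is strictly convex in logarithmic coordinates [4].

Deniskin and Benzi [5] proved that the iteration $x^{(k+1)}=T(x^{(k)})$ converges globally on every graph. If the out-degrees are at most $d$ and $\kappa=\sqrt d/\delta$, their bound on the rate is $1-1/(1+\kappa^2)$. They also showed experimentally that averaging, Anderson acceleration and Newton's method can be much faster, although the first two stagnate on one of their networks. This leaves open what any acceleration can guarantee.

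One improvement is implicit in earlier work. On trees, (1) is a rescaling of the monomer–dimer recursion, whose sensitivity to the initial values decays at a rate $1-\Theta(1/\kappa)$ for large $\kappa$. This is due to Bayati, Gamarnik, Katz, Nair and Tetali [6] and was refined in [7]. The question is therefore whether one can go below order $\kappa$. For undirected graphs, convexity and the analogy with Chebyshev acceleration suggest order $\sqrt\kappa$.

Existing lower bounds do not settle this. Those for linear systems [8–10] concern Euclidean errors and rotation-invariant classes of matrices, whereas adjacency matrices are nonnegative. The maximum-norm bounds for value iteration of Goyal and Grand-Clément [11] and of Lee and Ryu [12] are the closest in spirit, but they use directed chains and assume that the iterates satisfy a span condition. Guzmán and Nemirovski [13] showed that acceleration fails in the maximum norm for general smooth convex functions in high dimension. Diakonikolas and Kornowski [14] constructed a resisting oracle with nonnegative matrices for packing and covering programs.

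In this paper we answer the question for weighted graphs and for the componentwise forward error used in [5]. Let $L=\log(1/\varepsilon)$, and suppose that $\kappa\ge1$, $\varepsilon\le1/5$ and $n\ge(\kappa L)^{21}$. We prove that the deterministic complexity has order $\kappa L$ on directed graphs, and order
$$\min\Big\{\kappa L,\ \sqrt{\kappa L\log(n/\varepsilon)}\Big\}$$
on undirected graphs. A square-root speedup thus exists, but at fixed accuracy it costs a factor $\sqrt{\log n}$, and it disappears when $\log n$ reaches order $\kappa L$. When $n$ is unrestricted, we obtain the optimal error exactly, for all $d$ and $\delta$ and also for randomized methods.

The lower bounds allow arbitrary query vectors and arbitrary processing of the answers. They do not cover methods that read the entries of $A$, such as Newton's method with a direct solver.

Section 2 fixes the notation and the model. Section 3 proves the lower bounds, and Section 4 constructs a method that matches them on undirected graphs. Section 5 gives examples, and Section 6 lists open questions.

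## 2 Preliminaries

Products, quotients, functions and inequalities of vectors are taken componentwise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 Graphs and the iteration map

Fix $d,\delta>0$, and put $\kappa=\sqrt d/\delta$ and $K=1+\kappa^2$.

**Definition 1.** The class $\mathcal D_n$ consists of the nonnegative $n\times n$ matrices with row sums at most $d$. The class $\mathcal U_n$ consists of its symmetric members.

These are the directed and the undirected weighted graphs, with loops allowed. By the main theorem of [5], for every nonnegative $A$ the map $T=T_A$ has a unique positive fixed point $y=y(A)$, and its iterates converge to $y$ from every positive vector. For $A\in\mathcal D_n$ we have $y\in[\delta,K\delta]^n$. We need the following variant of the contraction estimate in [5].

**Lemma 1.** *If $A\in\mathcal D_n$ and $x\in[\delta,K\delta]^n$, then*
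$$\|\log(x/y)\|_\infty\le K\|\log(T(x)/x)\|_\infty .$$
*In particular, $\log y(A)$ is a Lipschitz function of $A\in\mathcal D_n$.*

*Proof.* The Jacobian of $z\mapsto\log T(e^z)$ has absolute row sums $1-\delta/[T(e^z)]_i$. These are at most $1-1/K$ when $e^z\in[\delta,K\delta]^n$. Hence $\|\log(T(x)/y)\|_\infty\le(1-1/K)\|\log(x/y)\|_\infty$, and the triangle inequality gives the first claim. Taking $x=y(A')$ gives the Lipschitz constant $K/\delta^2$. ∎

Let $y_*>0$ solve $y_*=\delta+d/y_*$. This is the centrality of each vertex of a $d$-regular graph. Define $q$ and $\omega$ by
$$q=e^{-\omega}=\frac{d}{y_*^2}=1-\frac{\delta}{y_*}.$$
Then $(1-q)^2/q=\kappa^{-2}$, that is, $2\sinh(\omega/2)=1/\kappa$. For $\kappa\ge1$ this gives $1/(2\kappa)\le\omega\le1/\kappa$.

Let $a_0=\delta$ and $a_{k+1}=\delta+d/a_k$. By induction,
$$a_k=y_*\frac{w_{k+2}}{w_{k+1}},\qquad w_j=1-(-q)^j.\tag{2}$$
Substituting (2), we obtain a closed form for the quantity that will turn out to be the optimal error:
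$$\mathcal E_k:=\frac{|a_{k+1}-a_k|}{a_{k+1}+a_k}=\frac{4+\kappa^{-2}}{4\cosh((k+2)\omega)+(-1)^k\kappa^{-2}}.\tag{3}$$

### 2.2 Matrix–vector methods

**Definition 2.** A *method with $k$ products* knows $n,d,\delta$. It chooses $v_1,\dots,v_k\in\mathbb R^n$ adaptively, receives each $Av_t$ exactly, and returns a vector $\hat y$. Its *error* is $\max_i|\hat y_i-y_i|/y_i$.

For a class $\mathcal C$ of graphs, $\mathcal N(\mathcal C,\varepsilon)$ is the least $k$ for which some deterministic method has error at most $\varepsilon$ throughout $\mathcal C$.

An evaluation of $T$ costs one product. So does an application of its Jacobian to a vector. A randomized method also uses an independent random seed, and its choices are assumed to be Borel measurable.

## 3 Theoretical limits of the convergence

We first compute the guarantee of the standard iteration. We then construct a weighted path whose last two vertices have different centralities, and hide it in a larger graph on which a given method cannot separate them.

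### 3.1 Bounds for the standard iteration

The exponential rate below is of the order known from [6, 7]. We need the exact bound at every step.

**Proposition 2.** *Let $A\in\mathcal D_n$ and $x^{(k)}=T^k(\delta\mathbf 1)$. Then $\hat y=(1+(-1)^k\mathcal E_k)\,x^{(k)}$ has error at most $\mathcal E_k$.*

*Proof.* Since $T$ reverses order, the even iterates increase to $y$ and the odd iterates decrease to $y$. Let $l^k\le u^k$ be the vectors $x^{(k)},x^{(k+1)}$ in increasing order, so that $l^k=T(u^{k-1})$ and $u^k=T(l^{k-1})$. Let $\bar l_k\le\bar u_k$ be the numbers $a_k,a_{k+1}$, and put $r_k=\bar u_k/\bar l_k$.

The sequence $r_k$ is nonincreasing. It is also log-convex: for $k\ge1$, (2) gives
$$\frac{r_{k-1}r_{k+1}}{r_k^2}=\Big(\frac{w_{k+2}^2}{w_kw_{k+4}}\Big)^{(-1)^k}\ge1,$$
because $w_{k+2}^2-w_kw_{k+4}=(-q)^k(1-q^2)^2$.

We claim that
$$u_i^k-c\,l_i^k\le\bar u_k-c\,\bar l_k\qquad\text{for all }i\text{ and all }c\in[r_k,r_{k-1}].\tag{4}$$
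For $k=0$ this holds for every $c>0$, since $l_i^0=\bar l_0$ and $u^0_i\le\bar u_0$.

Let $k\ge1$, take $c\in[r_k,r_{k-1}]$, and put $\sigma=c/r_{k-1}\le1$. By log-convexity, the induction hypothesis applies with multiplier $r_{k-1}^2/c$. Writing $l_j^{k-1}=\alpha\bar l_{k-1}$ and $u_j^{k-1}=\beta\bar u_{k-1}$, it reads $\alpha\ge1-\sigma+\sigma\beta$. Convexity of the reciprocal gives $1/\alpha\le1-\sigma+\sigma/\beta$, that is,
$$\frac1{l_j^{k-1}}-\frac c{u_j^{k-1}}\le\frac1{\bar l_{k-1}}-\frac c{\bar u_{k-1}}.$$
The right side is nonnegative. Multiplying by $A_{ij}$, summing over $j$ and adding $\delta(1-c)$ proves (4).

With $c=r_k$ we get $l^k\le y\le u^k\le r_kl^k$. Since $r_k=(1+\mathcal E_k)/(1-\mathcal E_k)$, every ratio $\hat y_i/y_i$ lies in $[1-\mathcal E_k,1+\mathcal E_k]$. ∎

### 3.2 A weighted path

**Definition 3.** For $m\ge2$ and $p\in[1/2,1]$, let $B\in\mathcal D_m$ have entries
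$$B_{j,j+1}=d(1-p)\ \ (1\le j<m),\qquad B_{j,j-1}=dp\ \ (1<j<m),\qquad B_{m,m-1}=d,$$
and zeros elsewhere. With $\bar\xi=y(B)$, its *gap* is
$$\Gamma_m(p)=\frac{|\bar\xi_m-\bar\xi_{m-1}|}{\bar\xi_m+\bar\xi_{m-1}}.$$

Every row of $B$ except the first has sum $d$. By Lemma 1, the gap is continuous in $p$. For $p=1$ we have $\bar\xi_j=a_{j-1}$, so
$$\Gamma_{k+2}(1)=\mathcal E_k.\tag{5}$$

**Lemma 3.** *Let $\theta>0$ solve $pe^\theta+(1-p)e^{-\theta}=e^\omega$. Then $\Gamma_m(p)\ge e^{-\theta m}$. Moreover, $(2p-1)\theta\le\omega$, and $\theta\le2/\sqrt\kappa$ if $\kappa\ge1$.*

*Proof.* Put $s_j=1-e^{-\theta j}$, so that $s_0=0$. The equation for $\theta$ and the inequality $\theta\ge\omega$ give
$$1-q+q\big(ps_{j-1}+(1-p)s_{j+1}\big)=s_j,\qquad 1-q+qs_{m-1}\le s_m.\tag{6}$$
Let $\zeta_j=y_*s_j$ for odd $j$, and $\zeta_j=y_*/s_j$ for even $j$. For odd $j$, (6) says that $[T_B(\zeta)]_j\le\zeta_j$. For even $j$, (6) and convexity of the reciprocal give $[T_B(\zeta)]_j\ge\zeta_j$.

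Since $B$ joins only indices of opposite parity, further iterations keep decreasing the odd components and increasing the even ones. Thus one of $\bar\xi_{m-1},\bar\xi_m$ is at most $y_*s_m$, and the other is at least $y_*/s_m$. Therefore
$$\Gamma_m(p)\ge\frac{1-s_m^2}{1+s_m^2}\ge1-s_m=e^{-\theta m}.$$

Convexity of the exponential gives $e^{(2p-1)\theta}\le e^\omega$. If $\kappa\ge1$, then $1+\theta^2/2\le\cosh\theta\le e^\omega\le1+2/\kappa$. ∎

### 3.3 Hiding the path in a large graph

We replace each vertex of the path by a class of vertices, and reveal one class per product, as colour refinement would [15]. The unrevealed classes must have exactly equal averages for all earlier queries. To achieve this while preserving symmetry and nonnegativity, we let a few vertices belong fractionally to several classes.

**Definition 4.** Let $n_1,\dots,n_m$ be positive reals with sum $n$. A *lift* of $B$ with these sizes is a matrix
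$$A=\sum_{j,l}\frac{B_{jl}}{n_l}f_jf_l^\top,\qquad f_j\in[0,1]^n,\quad\sum_jf_j=\mathbf 1,\quad\mathbf 1^\top f_j=n_j.$$
The average of $v$ over class $j$ is $\mu_j(v)=f_j^\top v/n_j$. The *level* of a vertex $i$ is the least $j$ with $f_j(i)>0$. The vertex is *mixed* if no $f_j(i)$ equals $1$.

Every lift belongs to $\mathcal D_n$. It belongs to $\mathcal U_n$ if $n_jB_{jl}=n_lB_{lj}$ for all $j,l$. For $p<1$ this means
$$\frac{n_j}{n_{j+1}}=\frac p{1-p}\quad(j\le m-2),\qquad\frac{n_{m-1}}{n_m}=\frac1{1-p}.\tag{7}$$
An undirected graph can therefore imitate a drift along the path, at the price of geometrically varying class sizes. This is the source of the dependence on $\log n$.

**Proposition 4.** *For any sizes and any deterministic method with $m-2$ products, there is a lift such that:*

1. *the output satisfies $\mu_{m-1}(\hat y)=\mu_m(\hat y)$;*
2. *at most $m^2$ vertices are mixed;*
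3. *if $i$ has level $t$, then $f_l(i)/n_l$ is the same for all $l>t$.*

*Proof.* Treat the output as a last query $v_{m-1}=\hat y$. For $t=1,\dots,m-1$, we choose $f_t$ after seeing $v_t$. Put
$$\bar f_t=\mathbf 1-\sum_{j<t}f_j,\qquad\bar n_t=\sum_{j\ge t}n_j,\qquad R_t=\{i:\bar f_t(i)=1\}.$$
Outside $R_t$, set $f_t=(n_t/\bar n_t)\bar f_t$. On $R_t$, let $f_t$ be an extreme point of the polytope
$$\Big\{f\in[0,1]^{R_t}:\ \sum_{i\in R_t}f(i)v(i)=\frac{n_t}{\bar n_t}\sum_{i\in R_t}v(i)\ \text{ for }v=\mathbf 1,v_1,\dots,v_t\Big\}.$$
This polytope contains the constant vector $n_t/\bar n_t$. At the end, set $f_m=\bar f_m$.

An extreme point has at most $t+1$ fractional coordinates, as in the rounding argument of Beck and Fiala [16]. Summing over $t$ proves property 2. Once $i$ has left $R_t$, the ratio $\bar f_t(i)/\bar n_t$ stays constant, which proves property 3.

For $v\in\{\mathbf 1,v_1,\dots,v_t\}$, the construction gives
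$$\frac{f_t^\top v}{n_t}=\frac{\bar f_t^\top v}{\bar n_t}=\frac{\bar f_{t+1}^\top v}{\bar n_{t+1}}.$$
Hence the classes have the prescribed sizes. Also, whatever the later queries are,
$$\mu_l(v_t)=c_t:=\bar f_t^\top v_t/\bar n_t\qquad\text{for all }l\ge t.$$
For $t=m-1$ this is property 1.

It remains to answer the queries. A row $j>t$ of $B$ has sum $d$ and is supported on columns $l\ge t$. The final lift therefore satisfies
$$Av_t=\sum_{j\le t}f_j\sum_lB_{jl}\,\mu_l(v_t)+d\,c_t\bar f_{t+1}.$$
The right side is determined by $v_t$ and $f_1,\dots,f_t$, so it can be returned at step $t$. ∎

The mixed vertices perturb the centralities by an amount that is only polynomially small in the class sizes, while the gap may be exponentially small in $m$. Property 3 allows us to bound their effect *relative* to the gap.

**Proposition 5.** *On the lift of Proposition 4, the error of the method is at least*
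$$\Big(1-\frac{25m^4K^4}{\min_jn_j}\Big)\Gamma_m(p).$$

*Proof.* Replacing $A$ by $A/\delta^2$ and $y$ by $y/\delta$, we may assume $\delta=1$ and $d=K-1$. Put $\eta=m^2/\min_jn_j$. We may also assume $25m^2K^4\eta<1$.

*Class averages.* Let $g_j=\mu_j(\operatorname{inv}(y))$ and $\xi=\mathbf 1+Bg\in[1,K]^m$. Then $y=\sum_j\xi_jf_j$. The average $\mu_j$ gives weight at most $\eta$ to mixed vertices, and $y_i=\xi_j$ on the rest of its support. Thus $g_j\xi_j$ and $\mu_j(y)/\xi_j$ lie in
$$[1-\eta,1+K\eta]\subseteq[e^{-2K\eta},e^{2K\eta}].$$
In particular, $\|\log(T_B(\xi)/\xi)\|_\infty\le2K\eta$. Lemma 1 now gives, with $\bar g=\operatorname{inv}(\bar\xi)$,
$$\Big|\log\frac{\xi_j}{\bar\xi_j}\Big|\le2K^2\eta,\qquad\Big|\log\frac{g_j}{\bar g_j}\Big|\le4K^2\eta,\qquad\Big|\log\frac{\mu_j(y)}{\bar\xi_j}\Big|\le4K^2\eta.\tag{8}$$

*Differences.* Put $D_j=\xi_{j+1}-\xi_j$ for $j<m$. If $\varphi$ is $1$-Lipschitz on $[1,K]$, then
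$$\big|\mu_{j+1}(\varphi(y))-\mu_j(\varphi(y))-\varphi(\xi_{j+1})+\varphi(\xi_j)\big|\le3\eta\sum_{l\ge j}|D_l|.\tag{9}$$
To see this, write the difference of the two averages as
$$\sum_i\Big(\frac{f_{j+1}(i)}{n_{j+1}}-\frac{f_j(i)}{n_j}\Big)\big(\varphi(y_i)-\varphi(\xi_j)\big).$$
Vertices of level below $j$ contribute nothing, by property 3. For the others, $|y_i-\xi_j|\le\sum_{l\ge j}|D_l|$, so the mixed ones contribute at most $2\eta\sum_{l\ge j}|D_l|$ in absolute value. The unmixed ones contribute $\varphi(\xi_{j+1})-\varphi(\xi_j)$ times a factor in $[1-\eta,1]$. This proves (9).

Apply (9) with $\varphi(s)=1/s$. It gives an upper triangular matrix $U$ of order $m-1$, entrywise within $3\eta$ of $\operatorname{diag}(1/(\xi_j\xi_{j+1}))$, such that $g_{j+1}-g_j=-(UD)_j$. Let $\bar U=\operatorname{diag}(1/(\bar\xi_j\bar\xi_{j+1}))$. By (8),
$$|U_{jl}-\bar U_{jl}|\le7K^2\eta.\tag{10}$$

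*A Hessenberg system.* Let $C$ be the tridiagonal matrix of order $m-1$ with subdiagonal $dp$ and superdiagonal $d(1-p)$, whose only nonzero diagonal entry is $C_{m-1,m-1}=-d(1-p)$. Subtracting consecutive rows of $\xi=\mathbf 1+Bg$ gives
$$(I+CU)D=dp\,g_1e_1 .$$
The matrix $I+CU$ is upper Hessenberg with subdiagonal entries $dp\,U_{jj}$. Multiplying by its adjugate yields
$$|\det(I+CU)|\,|D_{m-1}|=(dp)^{m-1}g_1\prod_{j=1}^{m-2}|U_{jj}|.\tag{11}$$
The same identity holds for $\bar U$, $\bar g_1$ and $\bar D_{m-1}=\bar\xi_m-\bar\xi_{m-1}$.

To compare the determinants, put $\Sigma_j=\bar\xi_j+\bar\xi_{j+1}\le2K$, so that $(\bar U\Sigma)_j=\bar g_j+\bar g_{j+1}$. Adding consecutive rows of $\bar\xi=\mathbf 1+B\bar g$ gives $|C|\bar U\Sigma\le\Sigma-2\cdot\mathbf 1$. Hence $\sum_{s\ge0}(|C|\bar U)^s\mathbf 1\le\Sigma/2$, and so $\|(I+C\bar U)^{-1}\|_\infty\le K$. Since $\|C\|_\infty\le K$, (10) implies
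$$\frac{|\det(I+CU)|}{|\det(I+C\bar U)|}\le\big(1+\|(I+C\bar U)^{-1}C(U-\bar U)\|_\infty\big)^{m-1}\le e^{7m^2K^4\eta}.$$
Also $U_{jj}/\bar U_{jj}\ge1-7K^4\eta$. Together with (8) and (11), this gives
$$|D_{m-1}|\ge(1-18m^2K^4\eta)\,|\bar D_{m-1}|.$$

*The error.* If the error is $\varepsilon$, then $|\mu_j(\hat y)-\mu_j(y)|\le\varepsilon\mu_j(y)$ for every $j$. Property 1, then (9) with $\varphi(s)=s$, and (8) give
$$\varepsilon\ge\frac{|\mu_m(y)-\mu_{m-1}(y)|}{\mu_m(y)+\mu_{m-1}(y)}\ge\frac{(1-3\eta)\,e^{-4K^2\eta}\,|D_{m-1}|}{\bar\xi_m+\bar\xi_{m-1}}\ge(1-25m^2K^4\eta)\,\Gamma_m(p).\qquad∎$$

### 3.4 Proof of the lower bounds

**Theorem 6.** *Let $\kappa\ge1$, $0<\varepsilon\le1/5$, $L=\log(1/\varepsilon)$ and $n\ge(\kappa L)^{21}$. Then*
$$\mathcal N(\mathcal D_n,\varepsilon)\ge\frac{\kappa L}{24},\qquad\mathcal N(\mathcal U_n,\varepsilon)\ge\frac1{48}\min\Big\{\kappa L,\ \sqrt{\kappa L\log(n/\varepsilon)}\Big\}.$$

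*Proof.* Choose the drift $\beta=2p-1$, a number $X$ and the sizes as follows, with $m=\lfloor X/8\rfloor$.

| Case | $\beta$ | $X$ | Sizes |
|---|---|---|---|
| directed | $1$ | $\kappa L$ | equal |
| undirected, $\log n\ge L$ | $\min\{1/2,\sqrt{\log n/(\kappa L)}\}$ | $\beta\kappa L$ | as in (7) |
| undirected, $\log n<L$ | $0$ | $\sqrt\kappa\,L$ | as in (7) |

In each case it suffices to prove $\mathcal N\ge X/24$. Note that $X\le\kappa L$, and that $\theta X\le2L$ by Lemma 3.

Suppose that $m\ge2$. Then $\Gamma_m(p)\ge\varepsilon^{1/4}$. In the undirected cases we have $p/(1-p)\le e^{3\beta}$, $1/(1-p)\le4$ and $\beta X\le\log n$. The smallest size $n_m$ therefore satisfies
$$n\le4me^{3\beta m}n_m\le4mn^{3/8}n_m.$$
Thus $\min_jn_j\ge n^{5/8}/(4m)$ in all three cases. Using $K\le2\kappa^2$ and $m\le\kappa L/8$, we get
$$\frac{25m^4K^4}{\min_jn_j}\le\frac{\kappa^{13}L^5}{20\,n^{5/8}}\le\frac12 .$$
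By Proposition 5, every deterministic method with $m-2$ products has error at least $\varepsilon^{1/4}/2>\varepsilon$ on some graph of the class. Hence $\mathcal N\ge X/8-2$, and this is trivially true when $m<2$.

Finally, $\mathcal N\ge1$. Indeed, the matrices $0$ and $(d/n)\mathbf 1\mathbf 1^\top$ have centralities $\delta\mathbf 1$ and $y_*\mathbf 1$ with $y_*\ge1.6\,\delta$, and no vector has error at most $1/5$ for both. It follows that $3\mathcal N\ge\mathcal N+2\ge X/8$. ∎

If $n$ is unrestricted, we can let $p$ tend to $1$ within the undirected class. We can also deal with randomization, because the error is a maximum over vertices and so a failure on one component suffices.

**Theorem 7.** *Let $d,\delta>0$, $k\ge0$, $0\le\varepsilon<\mathcal E_k$ and $\gamma>0$. There are an integer $n$ and a probability distribution on $\mathcal U_n$ under which every randomized method with $k$ products has error at most $\varepsilon$ with probability at most $\gamma$.*

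*Proof.* *Deterministic methods.* Fix $\varepsilon'\in(\varepsilon,\mathcal E_k)$. By (5) and continuity, $\Gamma_{k+2}(p)>\varepsilon'$ for some $p<1$. By (7) and Proposition 5, there is $N>k$ such that every deterministic method with $k$ products has error above $\varepsilon'$ somewhere in $\mathcal U_N$.

Let $\mathcal P$ be the interior of $\mathcal U_N$ in the space of symmetric matrices. No such method has error at most $\varepsilon$ throughout $\mathcal P$. Otherwise, given $A\in\mathcal U_N$, we could run it on $(1-s)A+sA_0$ for a fixed $A_0\in\mathcal P$. For small $s>0$, Lemma 1 would give error at most $\varepsilon'$ throughout $\mathcal U_N$.

*One random graph.* For a subspace $V\subseteq\mathbb R^N$ of dimension $t\le k$ and $A\in\mathcal P$, let $\mathbb P_{V,A}$ be the uniform distribution on the slice $\{A'\in\mathcal P:(A'-A)V=0\}$. Define
$$\phi_k(V,A)=\min_{\hat y\in[\delta,K\delta]^N}\mathbb P_{V,A}\big(\hat y\text{ has error above }\varepsilon\text{ for }A'\big),$$
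and, for $t<k$,
$$\phi_t(V,A)=\min_{V'\supset V,\ \dim V'=t+1}\int\phi_{t+1}(V',A')\,d\mathbb P_{V,A}(A').$$

By downward induction, the minima are attained and each $\phi_t$ is lower semicontinuous. To see this, write $V=OV_0$ near a given $V_0$, with $O$ orthogonal and continuous in $V$. Parametrize the slice by $A+OEO^\top$, where $E$ is symmetric and $EV_0=0$. The integrands are lower semicontinuous and $\mathcal P$ is open, so the unnormalized integrals are jointly lower semicontinuous by Fatou's lemma. The volume of the slice is positive. It is continuous by dominated convergence, since an affine subspace through an interior point of a convex set meets its boundary in a null set. Finally, the minima are taken over compact families.

The function $\phi_0$ is constant, and we claim it is positive. Suppose that $\phi_t(V,A)=0$ with $t<k$, and let $V'$ be a minimizer, chosen from the slice alone. The set of $A'$ with $\phi_{t+1}(V',A')>0$ is an open null subset of the slice, so it is empty. Likewise, if $\phi_k(V,A)=0$, then one output has error at most $\varepsilon$ on the whole slice. Thus $\phi_0=0$ would yield a deterministic method with error at most $\varepsilon$ throughout $\mathcal P$, which is impossible.

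*Many random graphs.* Let $A=\operatorname{diag}(A_1,\dots,A_M)$, with independent blocks uniform on $\mathcal P$, and condition on the seed of the method. Each product reveals one product with every block. By revealing extra information if necessary, we may assume that after $t$ products each $A_c$ is known on a subspace $V_{c,t}$ of dimension exactly $t$.

By induction and Fubini's theorem, the blocks are then conditionally independent, with laws $\mathbb P_{V_{c,t},A_c}$. Hence
$$Z_t=\prod_{c=1}^M\big(1-\phi_t(V_{c,t},A_c)\big)$$
is a supermartingale. Clipping the output to $[\delta,K\delta]$ cannot increase its error, so the conditional probability of success after $k$ products is at most $Z_k$. The probability of success is therefore at most $(1-\phi_0)^M$, which is below $\gamma$ for large $M$. ∎

## 4 Optimal convergence acceleration

We now match Theorem 6 on undirected graphs. Even for a linear system with condition number $\kappa$, converting the usual Euclidean Chebyshev estimate to the maximum norm gives $\sqrt\kappa\log(n/\varepsilon)$ products, which is too many. We use inexact Newton steps with continuation in $\delta$, and analyse them in a norm adapted to componentwise errors.

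### 4.1 An inexact Newton step

For a positive vector $x$ and a parameter $\delta'>0$, put
$$b=\delta'\mathbf 1+A\operatorname{inv}(x),\qquad\rho=\log(b/x),\qquad Q_{ij}=\frac{A_{ij}}{b_ix_j},\qquad\pi=\frac{\delta'}{b}=\mathbf 1-Q\mathbf 1 .$$
The matrix $G=(I-Q)^{-1}=\sum_{s\ge0}Q^s$ is nonnegative, and $G\pi=\mathbf 1$.

**Definition 5.** Let $\|g\|_G=\big\|G|g|\big\|_\infty$. The *decrement* of the pair $(x,\delta')$ is $\nu=\|\rho\|_G$.

Note that $\|g\|_\infty\le\|g\|_G$. To pass from $\delta'$ to $\delta'e^{-\tau}$, Newton's method in logarithmic coordinates solves $(I+Q)h=\rho-\tau\pi$ and replaces $x$ by $xe^h$.

**Lemma 8.** *Let $0<\alpha\le1/40$, $\nu\le\alpha$ and $0\le\tau\le\alpha$. Suppose that the residual $r=\rho-\tau\pi-(I+Q)h$ satisfies $\|r\|_G\le\alpha^2$. Then $\|h\|_\infty\le2.1\alpha$, and the pair $(xe^h,\delta'e^{-\tau})$ has decrement at most $20\alpha^2$.*

*Proof.* Add an index $0$, with $h_0=\tau$. Let $\mathbb E_i$ denote averaging over $\{0,\dots,n\}$ with weights $\pi_i,Q_{i1},\dots,Q_{in}$. Put $\Delta=\rho-r$, so that $\Delta_i=h_i+\mathbb E_ih$, and let $H=\|\Delta\|_G+\tau\le2.1\alpha$. Then
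$$|h|\le G(|\Delta|+\tau\pi)\le H\mathbf 1.$$

Mark the quantities of the new pair by $+$. We have $b_i^+=b_i\,\mathbb E_ie^{-h}$, and therefore
$$\rho^+=r+\psi,\qquad\psi_i:=\log\mathbb E_ie^{-h}+\mathbb E_ih\ge0,\qquad\mathbb E_i^+f=\frac{\mathbb E_i(e^{-h}f)}{\mathbb E_ie^{-h}}.$$
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $\mathbb E_ih=\Delta_i-h_i$,
$$\psi_i\le\mathbb E_ih^2-(\mathbb E_ih)^2\le(Qh^2)_i+\tau^2\pi_i-h_i^2+2H|\Delta_i|.$$
Apply $G$ and use $G(Q-I)h^2=-h^2\le0$. This gives
$$\|\psi\|_G\le\tau^2+2H\|\Delta\|_G\le2H^2 .$$

It remains to pass from $G$ to $G^+$. Let $F=G(|r|+2\psi)$ and $F_0=0$. Then $\|F\|_\infty\le\alpha^2+4H^2\le19\alpha^2$. By Jensen's inequality,
$$\mathbb E_i^+e^{-F}\ge e^{-\mathbb E_iF-\psi_i}=e^{-F_i+|r_i|+\psi_i}\ge e^{-F_i}(1+|\rho_i^+|).$$
Hence $(I-Q^+)(\mathbf 1-e^{-F})\ge e^{-\|F\|_\infty}|\rho^+|$. Multiplying by $G^+$ gives
$$\nu^+\le e^{\|F\|_\infty}-1\le20\alpha^2.\qquad∎$$

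The last step is a discrete analogue of the stability of BMO martingales under an exponential change of measure [17].

### 4.2 Solving the linear system

We use the classical approximation of a power by Chebyshev polynomials [18], in the probabilistic form found in [19, 20].

**Lemma 9.** *Let $A\in\mathcal U_n$, $\delta'\le7\sqrt d$ and $\Lambda=14\sqrt d/\delta'$. If $\alpha,\nu,\tau$ are as in Lemma 8, then a vector $h$ with $\|r\|_G\le\alpha^2$ can be computed with*
$$O\Big(\sqrt{\Lambda\log(1/\alpha)\log(n\Lambda/\alpha)}\Big)$$
*products.*

*Proof.* We first bound $Q^2$, using $\mathbf 1-Q^2\mathbf 1=\pi+Q\pi$. If $b_i\le14\sqrt d$, then $\pi_i\ge1/\Lambda$. Otherwise $b_i\ge2\delta'$. In that case, the inequality $b\le e^\alpha x\le2x$ and Cauchy–Schwarz give
$$(Q\pi)_i\ge\frac{\delta'}{2b_i}\sum_j\frac{A_{ij}}{x_j^2}\ge\frac{\delta'(b_i-\delta')^2}{2b_id}\ge\frac{\delta'b_i}{8d}\ge\frac1\Lambda .$$
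Thus $\|Q^2\|_\infty\le1-1/\Lambda$ and $\|G\|_\infty\le2\Lambda$.

Set
$$s=\lceil\Lambda\log(4/\alpha)\rceil,\qquad M=\Big\lceil2\sqrt{s\log(64\Lambda\sqrt n/\alpha)}\Big\rceil .$$
Let $S$ be a sum of $2s$ independent uniform signs, and let $\mathcal T_j$ be the Chebyshev polynomials. The substitution $\zeta=\cos\vartheta$ shows that $\mathbb E\,\mathcal T_{|S|}(\zeta)=\zeta^{2s}$. Define
$$P(\zeta)=\mathbb E\,\mathcal T_{\min(|S|,M)}(-\zeta).$$
This polynomial has degree at most $M$, and $P(-1)=1$. By Hoeffding's inequality, $|P(\zeta)-\zeta^{2s}|\le4e^{-M^2/(4s)}$ on $[-1,1]$.

Conjugation by $\operatorname{diag}(e^{\rho/2})$, whose condition number is at most $2$, turns $Q$ into a symmetric matrix with spectrum in $[-1,1]$. Therefore
$$\|P(Q)-Q^{2s}\|_\infty\le8\sqrt n\,e^{-M^2/(4s)}\le\frac{\alpha}{8\Lambda}.$$

Let $g=\rho-\tau\pi$, so that $\|g\|_G\le2\alpha$, and take $h=(I+Q)^{-1}(I-P(Q))g$. Since $P(-1)=1$, this is a polynomial in $Q$ of degree below $M$ applied to $g$. It costs at most $M$ products, including the one for $b$. The residual is $r=P(Q)g$. As $G$ and $Q$ are nonnegative and commute,
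$$\|r\|_G\le\|Q^{2s}\|_\infty\|g\|_G+\|G\|_\infty\frac{\alpha}{8\Lambda}\|g\|_\infty\le\Big(\frac\alpha4+\frac\alpha4\Big)2\alpha=\alpha^2.\qquad∎$$

### 4.3 Continuation and the main result

**Proposition 10.** *For $\kappa\ge1$, $0<\varepsilon\le1/5$, $L=\log(1/\varepsilon)$ and every $n$,*
$$\mathcal N(\mathcal U_n,\varepsilon)=O\Big(\sqrt{\kappa L\log(n\kappa/\varepsilon)}\Big).$$

*Proof.* Start from $\delta'=7\sqrt d$ and $x=\delta'\mathbf 1$. Both $\|\rho\|_\infty$ and $\|Q\|_\infty$ are at most $1/49$, so $\nu\le1/48$.

While $\delta'>\delta$, apply Lemmas 8 and 9 with $\alpha=1/40$ and $\tau=\min\{1/40,\log(\delta'/\delta)\}$. The bound $\nu\le1/40$ is preserved. The values of $\Lambda$ increase geometrically and never exceed $14\kappa$, so this phase costs $O(\sqrt{\kappa\log(2n\kappa)})$ products.

Call the resulting vector $x_0$. Generate $x_1,x_2,\dots$ by steps with $\tau=0$ and $\alpha_j=2^{-2^j}/20$. Since $\alpha_0=1/40$ and $\alpha_{j+1}=20\alpha_j^2\le\alpha_j/2$, the decrement of $x_j$ is at most $\alpha_j$. The steps are summable and $\rho$ tends to zero, so $x_j\to y$. Moreover,
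$$\|\log(x_j/y)\|_\infty\le2.1\sum_{l\ge j}\alpha_l\le4.2\,\alpha_j,$$
and so $x_j$ has error at most $5\alpha_j$.

Stop at the first $j$ with $5\alpha_j\le\varepsilon$. Each step $j$ that is performed has $2^j=O(L)$ and costs $O(\sqrt{\kappa\,2^j\log(n\kappa/\varepsilon)})$ products. Summing this geometric series completes the proof. ∎

The schedule depends only on $n,d,\delta,\varepsilon$, so the method never has to evaluate the decrement. The upper and lower bounds now meet.

**Theorem 11 (Main result).** *Let $d,\delta>0$ and $\kappa=\sqrt d/\delta$.*

- *If $\kappa\ge1$, $0<\varepsilon\le1/5$, $L=\log(1/\varepsilon)$ and $n\ge(\kappa L)^{21}$, then the deterministic complexities are*
$$\mathcal N(\mathcal D_n,\varepsilon)=\Theta(\kappa L),\qquad\mathcal N(\mathcal U_n,\varepsilon)=\Theta\Big(\min\Big\{\kappa L,\sqrt{\kappa L\log(n/\varepsilon)}\Big\}\Big).$$
- *Over weighted graphs of all sizes with degrees at most $d$, the least error that $k$ products can guarantee is exactly $\mathcal E_k$, given by (3). The rescaled standard iteration attains it. The value is the same for undirected graphs, and for randomized methods with any fixed positive success probability.*
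- *For every $n$, the least worst-case error of a deterministic method with $k$ products on $\mathcal D_n$ lies between $\big(1-25(k+2)^5K^4/n\big)\mathcal E_k$ and $\mathcal E_k$.*

*Proof.* For $\kappa\ge1$, (3) gives $\mathcal E_k\le4e^{-k/(2\kappa)}$, so $O(\kappa L)$ products suffice by Proposition 2. The first statement then follows from Theorem 6 and Proposition 10, since $n\ge\kappa$. The second combines Proposition 2 and Theorem 7. The third follows from Proposition 2, identity (5), and Proposition 5 with $p=1$ and equal sizes. ∎

## 5 Examples

**The size of the optimal guarantee.** Take $d=100$ and $\delta=10^{-2}$, so that $\kappa=1000$. At the rate $1-1/K$ proved in [5], reducing the error by a factor $10^{10}$ takes about $2.3\cdot10^7$ steps. By (3), about $2.37\cdot10^4$ products suffice for error $10^{-10}$. No matrix–vector method can guarantee this error with fewer products on undirected weighted graphs of all sizes.

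**An unweighted tree.** Weights are necessary in Theorem 11, because one exact product with $(1,2,4,\dots)^\top$ reveals a $0$–$1$ matrix. For the usual methods, however, an explicit unweighted graph is already hard.

Call a method *label-blind* if each query, and the output, takes equal values at any two vertices where all earlier queries and answers agree. Starting from a constant vector, any combination of the standard, averaged, Anderson and gradient steps of [5] is label-blind. So is Newton's method with an unpreconditioned Krylov solver started at zero.

**Corollary 12.** *Let $d\ge3$ be an integer. On the ball of radius $k+1$ in the $d$-regular tree, every label-blind method with $k$ products has error at least $q^{(k+2)d/(d-2)}$.*

*Proof.* Number the layers from $1$ at the leaves to $m=k+2$ at the root. On vectors that are constant on layers, $A$ acts as $B$ with $p=1-1/d$. In particular, $y$ equals $\bar\xi_j$ on layer $j$.

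By induction, the first $t$ queries and answers are constant on each layer, and also on the union of the layers above $t$. The output therefore takes the same value on layers $m-1$ and $m$, so its error is at least $\Gamma_m(p)$. Lemma 3 gives $\theta\le\omega d/(d-2)$, and the bound follows. ∎

Since $\mathcal E_k$ decays like $q^k$, such methods can improve the worst-case exponent on unweighted trees by a factor of at most $d/(d-2)$.

## 6 Conclusions and open questions

For matrix–vector methods on weighted graphs, the convergence guarantee of [5] can be improved to $\mathcal E_k$, and no further if it is to be independent of the number of vertices. On undirected graphs, acceleration does improve the worst case when $\log n$ is small compared with $\kappa L$ and $\kappa$ is large. Theorem 11 gives the order of the best deterministic gain under its stated assumptions. Several questions remain.

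- We did not optimize the exponent in $n\ge(\kappa L)^{21}$. Some condition is needed, since $n$ products reveal $A$. What is the complexity for smaller graphs?
- Theorem 7 gives no useful bound on $n$. Randomized recovery of graph-structured matrices [21] suggests that randomization may help at moderate sizes. What is the randomized complexity as a function of $n$?
- Our lifts have many edges of small weight. How does the complexity depend on a bound on the number of neighbours of each vertex?
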